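\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\CMP}{C_{\mathrm{MP}}}
\newcommand{\bphi}{\bar\varphi}

\begin{document}
\title{On the Largest Capacity of Block Multiantenna Channels with a Given Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
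A multiantenna channel with $d\times d$ blocks of size $N$ is an $\fS$-channel if its law does not change when all blocks are multiplied on the right by the same unitary matrix. We ask how large its ergodic capacity per antenna can be when only the correlation between blocks is prescribed, while the fading law and $N$ are free. The receiver knows the channel and the transmitter knows its law. We prove that the answer exceeds the asymptotic capacity of the block Gaussian channel by at most one nat, for every $d$, every correlation and every power $P$. Our main result is that, when $d$ is part of the input, no algorithm can guarantee a window of any fixed smaller width. Indeed, for every $\epsilon>0$ and for rational correlations that are white at both ends of the link, no algorithm distinguishes the following two cases: some $\fS$-channel attains Jensen's bound $\log(1+P)$, or no $\fS$-channel exceeds the Marchenko--Pastur capacity by more than $\epsilon$ at any power. The block size needed to gain more than $\epsilon<1$, when this is possible, has no computable bound in terms of $d$.
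\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ince} Telatar's analysis of the i.i.d.\ Rayleigh model \cite{Te99}, the capacity of large multiantenna systems has usually been predicted from second-order statistics. One fits a Gaussian matrix to the correlation of the propagation coefficients, and random matrix theory reduces its mutual information to a fixed point equation. Hachem et al.\ \cite{HLN07} carried this out for variance profiles. Rashidi Far et al.\ \cite{ROBS08} treated matrices with arbitrarily correlated blocks, using the operator-valued free probability tools of Helton et al.\ \cite{HRS07}.

Diaz and P\'erez-Abreu \cite{DP17} placed the latter model in the much larger class of $\fS$-channels, which is defined by a symmetry alone. They showed that every $\fS$-channel has an optimal input covariance of block form, and that, under convergence in $*$-distribution, the normalized capacity tends to a functional of the limiting operator. Their main examples are block Gaussian matrices, sums of products of such matrices, and mixtures of them.

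Within this class the correlation no longer determines the capacity. In this paper we ask how much can be gained by changing the fading law while keeping the correlation.

We use the model of \cite{DP17}, namely $y=Hx+n$, where $H$ is a $dN\times dN$ random matrix, $n$ is standard complex Gaussian noise, and the average power of $x$ is at most $P$. The receiver knows $H$ and the transmitter knows its law. The ergodic capacity, in nats, is
\begin{equation*}
C(H)=\max_{Q\geq0,\ \Tr Q=1}\E\log\det(\I+PHQH^*).
\end{equation*}
The matrix $H$ is an $\fS$-channel if $H$ and $H(\I_d\otimes U)$ have the same law for every $N\times N$ unitary $U$. Let $C^\star(\tau,P)$ be the supremum of $C(H)/dN$ over all $N$ and all $\fS$-channels whose blocks have a given correlation $\tau$.

The i.i.d.\ correlation shows what is at stake. The Gaussian channel gives, in the limit, the Marchenko--Pastur capacity
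\begin{equation*}
\CMP(P)=\frac1{2\pi}\int_0^4\log(1+Pw)\sqrt{\frac{4-w}{w}}\,\mathrm{d}w.
\end{equation*}
The difference $\CMP(P)-\log P$ decreases to $-1$ as $P\to\infty$. A scaled Haar unitary matrix, the lossless model of \cite{DFS13}, has the same correlation and gives $\log(1+P)$. Thus one nat per antenna can be gained at high power.

We first show that no correlation allows a larger gain. We then show that deciding whether the gain is available is impossible, even under the promise that it is either complete or negligible. For correlations that are white at both ends, $C^\star(\tau,P)$ lies between $\CMP(P)$ and $\log(1+P)$, and in the worst case no algorithm does better than quoting these two bounds. The difficult correlations have large $d$, and we make no claim about any fixed $d$.

The one-nat bound uses operator scaling as in Gurvits \cite{Gu04}. Its closest predecessor is the formula of Mai and Speicher \cite{MS24}, in which a factor $e$ separates Gurvits' capacity from the squared determinant of a matrix-valued semicircular element. Lemma~\ref{Lem:Var} below is a version of known stationary-point formulas \cite{HLN07,MoSi}; see also Kargin \cite{Ka26} for variational formulas for such determinants.

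The correlations of unitary block matrices correspond to the factorizable maps of Anantharaman-Delaroche \cite{AD06}. Haagerup and Musat \cite{HM15} tied their approximation by matrices to the Connes embedding problem, which the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji et al.\ \cite{JNVWY} answers negatively; see the survey \cite{Mu25}. For $N=1$, Lee and Watrous \cite{LW20} proved that recognizing these correlations is NP-hard at inverse polynomial precision. Undecidability with a constant gap is known for several optimization problems over unitaries \cite{TV25,CCT26}. To our knowledge, none of these results gives a dimension-free gap for the capacity, and the gap obtained here is the largest possible.

Our reduction starts from \cite{JNVWY} and the parallel repetition theorem of Dinur et al.\ \cite{DSV15}. It uses smooth label cover, introduced by Khot \cite{Kh02} and shown undecidable in the quantum setting by Culf et al.\ \cite{CMPS25}. Encoding labels by linear relations and obtaining a Gaussian threshold from a central limit theorem is the scheme of Guruswami et al.\ \cite{GRSW16} and Bri\"et et al.\ \cite{BRS17} for NP-hardness. Three further ingredients are needed here. The first is a capacity inequality that holds for all input covariances and assumes only second moments. The second is a decoding argument for unbounded matrix coefficients. The third is a way to prescribe the whole correlation without knowing a solution of the label cover instance.

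Section~\ref{Sec:Main} states the results. Section~\ref{Sec:Appl} locates the families of \cite{DP17} relative to the window. Appendix~\ref{App:Not} lists the notation, Appendix~\ref{App:Proofs} contains the proofs of the main results, and Appendix~\ref{App:Tools} states the results quoted from the literature.

\section{Main results}
\label{Sec:Main}

\subsection{Channels with a given correlation}

A covariance mapping is a positive semidefinite $d^2\times d^2$ matrix $\tau=(\tau(i,k;j,l))$, with rows indexed by $(i,k)$ and columns by $(j,l)$. It is \emph{rational} if its entries have rational real and imaginary parts.

\begin{definition}
A random matrix $H=(H^{(i,k)})_{i,k=1}^d$ with $N\times N$ blocks has \emph{correlation} $\tau$ if
\begin{equation}
\label{eq:Corr}
\E\Big(H^{(i,k)}_{r,p}\overline{H^{(j,l)}_{s,q}}\Big)=\delta_{r,s}\delta_{p,q}\,\tau(i,k;j,l).
\end{equation}
Let $\fS_{d,N}(\tau)$ be the set of $\fS$-channels satisfying \eqref{eq:Corr}, and put
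\begin{equation*}
C_N^\star(\tau,P)=\sup_{H\in\fS_{d,N}(\tau)}\frac{C(H)}{dN},\qquad C^\star=\sup_N C_N^\star .
\end{equation*}
\end{definition}

Let $\bH_\tau\in\M_d(\cA)$ be a matrix whose entries form a circular family with covariance $\tau$. The abstract capacity of $\bH\in\M_d(\cA)$ is
\begin{equation*}
C(\bH)=\max_{\Phi\geq0,\ \Tr\Phi=1}\bphi\big(\log(1+P\bH\Phi\bH^*)\big).
\end{equation*}
The block Gaussian channel with correlation $\tau$ belongs to $\fS_{d,N}(\tau)$, and its capacity per antenna tends to $C(\bH_\tau)$ as $N\to\infty$ \cite[Theorem 2 and Section III-A]{DP17}.

We call $\tau$ \emph{balanced} if
\begin{equation}
\label{eq:Bal}
\sum_k\tau(i,k;j,k)=d\,\delta_{i,j},\qquad\sum_i\tau(i,k;i,l)=d\,\delta_{k,l}.
\end{equation}
This means that $\E HH^*=\E H^*H=dN\,\I$, as in the i.i.d.\ model.

\begin{theorem}
\label{Thm:Window}
For every $d$, every covariance mapping $\tau$ and every $P>0$,
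\begin{equation*}
C(\bH_\tau)\leq C^\star(\tau,P)\leq C(\bH_\tau)+1.
\end{equation*}
If $\tau$ is balanced, then $C(\bH_\tau)=\CMP(P)$ and $C^\star(\tau,P)\leq\log(1+P)$.
\end{theorem}

\subsection{The window cannot be narrowed}

\begin{definition}
A balanced $\tau$ is \emph{lossless} if, for some $N$, there is $H\in\fS_{d,N}(\tau)$ such that $H/\sqrt{dN}$ is almost surely unitary. It is \emph{$\epsilon$-limited} if
\begin{equation*}
C^\star(\tau,P)\leq\CMP(P)+\epsilon\quad\text{for all }P>0.
\end{equation*}
\end{definition}

If $\tau$ is lossless, then $C^\star(\tau,P)=\log(1+P)$ for all $P$. The two notions therefore describe the two ends of the window.

\begin{theorem}
\label{Thm:Undec}
Fix $\epsilon>0$. There is no algorithm that takes $d$ and a rational balanced $\tau$ as input, halts whenever $\tau$ is $\epsilon$-limited, and never halts when $\tau$ is lossless. In particular, no algorithm distinguishes these two cases.
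\end{theorem}

Thus every method for certifying upper bounds fails to improve on $\log(1+P)$ for some correlation whose true value is within $\epsilon$ of the Gaussian one.

\begin{corollary}
\label{Cor:Interval}
Fix $P>0$ and $0\leq\ell<\log(1+P)-\CMP(P)$. No algorithm returns, for every $d$ and every rational balanced $\tau$, an interval with rational endpoints and length at most $\ell$ that contains $C^\star(\tau,P)$. For large $P$ this applies to any given $\ell<1$.
\end{corollary}

A lossless correlation can also look limited at every block size that one is able to examine.

\begin{theorem}
\label{Thm:Size}
Let $\epsilon>0$ and let $f$ be a computable function on the positive integers. There exist $d$ and a rational lossless $\tau$ such that $C_N^\star(\tau,P)\leq\CMP(P)+\epsilon$ for all $P>0$ and all $N\leq f(d)$.
\end{theorem}

\subsection{A capacity inequality}

The analytic step behind Theorems~\ref{Thm:Undec} and~\ref{Thm:Size} involves no computability. Write $\psi=\E\tr$, $\langle a,b\rangle=\psi(ab^*)$, and
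\begin{equation*}
J(Z,\Phi)=\psi\big(\log(\I+Z(\Phi\otimes\I_N)Z^*)\big).
\end{equation*}
With this notation, \cite[Theorem 1]{DP17} says that every $\fS$-channel satisfies
\begin{equation}
\label{eq:Block}
\frac{C(H)}{dN}=\max_{\Phi\geq0,\ \tr\Phi=P}J\big(H/\sqrt{dN},\Phi\big),
\end{equation}
where $\Phi$ is $d\times d$.

A family $x=(x_1,\dots,x_n)$ of random $N\times N$ matrices is \emph{normalized} if its members are pairwise orthogonal and $\sum_j\|x_j\|_2^2=1$. For $K\geq1$, let $e$ and $f$ be the spectral projections of $\sum_jx_jx_j^*$ and $\sum_jx_j^*x_j$ for the interval $[0,K]$. The \emph{$K$-truncation} of $x$ is the family $a_j=ex_jf$, and the \emph{influence} of $x$ is
\begin{equation*}
\iota_K(x)=\sum_j\psi\big((a_j^*a_j)^2\big).
\end{equation*}
From the definitions and Markov's inequality,
\begin{equation}
\label{eq:Trunc}
\begin{gathered}
\sum_ja_ja_j^*\leq K,\qquad\sum_ja_j^*a_j\leq K,\qquad\iota_K(x)\leq K,\\
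\psi(\I-e)\leq1/K,\qquad\psi(\I-f)\leq1/K.
\end{gathered}
\end{equation}

Permutation matrices $U_1,\dots,U_n$ are \emph{$L$-free} if every nontrivial reduced word of length at most $L$ in them and their inverses has trace zero. They exist for all $n$ and $L$: free groups are residually finite, so the regular representation of a suitable finite quotient will do. They can therefore be found by exhaustive search.

\begin{proposition}
\label{Prop:Infl}
For every $\delta>0$ there are integers $K,L,A\geq2$ with the following property. For all $n,N,D$, every normalized family $x$ of $n$ random $N\times N$ matrices, all $L$-free $U_1,\dots,U_n\in\M_D(\C)$ and every $D\times D$ matrix $\Phi\geq0$, the matrix $Z=\sum_jU_j\otimes x_j$ satisfies
\begin{equation*}
J(Z,\Phi)\leq\CMP(\tr\Phi)+\delta(1+\tr\Phi)+A\,\iota_K(x)^{1/8}.
\end{equation*}
\end{proposition}

In contrast, if the $x_j$ are projections adding up to $\I$, then the influence is one and $Z$ is unitary.

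\section{Applications}
\label{Sec:Appl}

We first give correlations at the top of the window. We then show that compound channels and block Gaussian mixtures asymptotically never rise above its bottom.

\subsection{Correlations of random unitary matrices}
\label{Sub:Unitary}

Let $Z$ be a random unitary matrix with $d\times d$ blocks of size $N$. Let $W_1,W_2$ be $N\times N$ Haar unitaries, independent of each other and of $Z$. Then
\begin{equation*}
H=\sqrt{dN}\,(\I_d\otimes W_1)Z(\I_d\otimes W_2)
\end{equation*}
is an $\fS$-channel. Averaging over $W_1$ and $W_2$ shows that it has correlation
\begin{equation}
\label{eq:UnitCorr}
\tau(i,k;j,l)=d\,\langle Z^{(i,k)},Z^{(j,l)}\rangle.
\end{equation}
Hence every $\tau$ of the form \eqref{eq:UnitCorr} is lossless. This includes the i.i.d.\ correlation $\tau_0(i,k;j,l)=\delta_{i,j}\delta_{k,l}$, so the constant $1$ in Theorem~\ref{Thm:Window} is optimal.

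\subsection{Compound channels}

The operator associated in \cite{DP17} to a compound channel is $\bH=\sum_n\prod_m\bH(n,m)$, where the factors have circular entries and the entries of different factors are free. Products without block structure were studied by M\"uller \cite{Mu02}.

\begin{proposition}
If $\bH$ is such an operator and $\tau(i,k;j,l)=\varphi(\bH_{i,k}\bH_{j,l}^*)$, then $C(\bH)\leq C(\bH_\tau)$ for every $P>0$.
\end{proposition}

\begin{IEEEproof}
Absorb $(P\Phi)^{1/2}$ into the last factor of each product. Different products are uncorrelated, so it suffices to show that replacing one product by a free circular matrix of the same covariance does not decrease the mutual information.

Let the product be $\bA_1\cdots\bA_p$, where $\bA_m$ has covariance map $\eta_m$. Let $\mathbf B$ be the sum of the other terms, and let $\mathbf G$ be circular with covariance map $\eta=\eta_1\circ\dots\circ\eta_p$, with entries free from all the others. For $0<t<1$ put
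\begin{gather*}
\bZ=\mathbf B+\sqrt t\,\bA_1\cdots\bA_p+\sqrt{1-t}\,\mathbf G,\\
\mathbf R=(1+\bZ\bZ^*)^{-1},\qquad\mathbf R'=(1+\bZ^*\bZ)^{-1}.
\end{gather*}
With $\mathbf L_m=\bA_1\cdots\bA_m$ and $\mathbf M_m=\bA_{m+1}\cdots\bA_p$, define
\begin{gather*}
X_m=\cE(\mathbf L_m^*\mathbf R\mathbf L_m),\qquad Y_m=\cE(\mathbf M_m\mathbf R'\mathbf M_m^*),\\
Q_m=\cE(\mathbf L_m^*\bZ\mathbf R'\mathbf M_m^*).
\end{gather*}
The variation of $\bZ\mathbf R'$ in $\bZ$ alone is $\mathbf R(\mathrm d\bZ)\mathbf R'$, and that of $\mathbf R'$ in $\bZ^*$ alone is $-\mathbf R'(\mathrm d\bZ^*)\bZ\mathbf R'$. Applying \eqref{eq:SD} to the leftmost factor therefore gives
\begin{align*}
Q_m&=\sqrt t\,\eta_m^*(X_{m-1})Y_m &&(1\leq m\leq p),\\
Y_m&=\eta_{m+1}(Y_{m+1})(\I-\sqrt t\,Q_m)&&(1\leq m<p).
\end{align*}
Writing $a=\eta_{m+1}(Y_{m+1})\geq0$ and $b=\eta_m^*(X_{m-1})\geq0$, we get
\begin{equation*}
Y_m=a^{1/2}(\I+t\,a^{1/2}ba^{1/2})^{-1}a^{1/2}\leq a.
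\end{equation*}
Hence $\eta_1(Y_1)\leq\eta(Y_p)$. In the same way, $\bphi(\mathbf G^*\bZ\mathbf R')=\sqrt{1-t}\,\tr(X_0\eta(Y_p))$, while $\bphi(\mathbf L_p^*\bZ\mathbf R')=\tr Q_1$. Consequently
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\bphi\big(\log(1+\bZ^*\bZ)\big)=\tr\big(X_0(\eta_1(Y_1)-\eta(Y_p))\big)\leq0,
\end{equation*}
as required.
\end{IEEEproof}

\subsection{Block Gaussian mixture channels}

A mixture channel multiplies the blocks of a block Gaussian matrix by the entries of an independent $d\times d$ random matrix $B$, whose law does not depend on $N$. Assume that $B$ has finite second moments. Given $B$, the channel is block Gaussian with some correlation $\tau_B$, so the mixture has correlation $\tau=\E\tau_B$.

For fixed $\Phi$, dominated convergence shows that $J(H/\sqrt{dN},\Phi)$ tends to the average over $B$ of the free mutual information of $\tau_B$. By Lemma~\ref{Lem:Var}, the latter is a minimum of affine functions of $\tau_B$, hence concave. The convergence is uniform on $\{\Phi\geq0:\tr\Phi=P\}$, because $J$ is Lipschitz in $\Phi$ with a constant depending only on $\tau$. Jensen's inequality now gives
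\begin{equation*}
\lim_{N\to\infty}\frac{C(H)}{dN}\leq C(\bH_\tau).
\end{equation*}

\appendices

\section{Notation}
\label{App:Not}

\begin{itemize}
\item[--] $\Tr$ and $\tr$: the unnormalized and the normalized trace;
\item[--] $\psi=\E\tr$, for random matrices of any size;
\item[--] $\|a\|_p=\psi(|a|^p)^{1/p}$, and $\|a\|$: the operator norm, with an essential supremum if $a$ is random;
\item[--] $(\cA,\varphi)$: a unital $C^*$-algebra with a tracial state;
\item[--] $\cE=\mathrm{id}\otimes\varphi$ and $\bphi=\tr\otimes\varphi$, on matrices over $\cA$;
\item[--] $\eta(B)=\cE(\bS B\bS^*)$: the covariance map of $\bS$, whose adjoint for the trace is $\eta^*(B)=\cE(\bS^*B\bS)$;
\item[--] $E_{u,u}$: a diagonal matrix unit.
\end{itemize}

\section{Proofs of the main results}
\label{App:Proofs}

\subsection{The one-nat bound}

For positive definite $X,Y$ let
\begin{equation*}
F_\eta(X,Y)=\tr\big(X+Y-2\I-\log X-\log Y+X\eta(Y)\big).
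\end{equation*}

\begin{lemma}
\label{Lem:Var}
Let $\bS$ be a square matrix whose entries form a circular family, with covariance map $\eta$. Then
\begin{equation*}
\bphi\big(\log(1+\bS\bS^*)\big)=\min_{X,Y>0}F_\eta(X,Y)\leq\CMP(\tr\eta(\I)),
\end{equation*}
and the minimum is attained at a pair with $X,Y\leq\I$.
\end{lemma}

\begin{IEEEproof}
Let $X_t=\cE((1+t\bS\bS^*)^{-1})$ and $Y_t=\cE((1+t\bS^*\bS)^{-1})$. They are smooth in $t\geq0$, positive definite and at most $\I$. By \eqref{eq:Dyson}, $(X_t,Y_t)$ is a critical point of $F_{t\eta}$, and so
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}F_{t\eta}(X_t,Y_t)=\tr(X_t\eta(Y_t))=\frac{1-\tr X_t}{t}.
\end{equation*}
This is also the derivative of $\bphi(\log(1+t\bS\bS^*))$. Both functions vanish at $t=0$, so they agree.

To see that $(X,Y)=(X_1,Y_1)$ is a minimizer, let $X',Y'>0$. Write the spectral decomposition $X^{-1/2}X'X^{-1/2}=\sum_a\lambda_a\Pi_a$, and put $G_a=X^{1/2}\Pi_aX^{1/2}$. Then $X=\sum_aG_a$ and $X'=\sum_a\lambda_aG_a$. Similarly write $Y=\sum_bG'_b$ and $Y'=\sum_b\lambda'_bG'_b$. Let $w_{ab}=\tr(G_a\eta(G'_b))\geq0$. By \eqref{eq:Dyson},
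\begin{equation*}
\tr\Pi_a=\tr(G_aX^{-1})=\tr G_a+\sum_bw_{ab},
\end{equation*}
and likewise for $Y$. With $\chi(\lambda)=\lambda-1-\log\lambda\geq0$, the difference $F_\eta(X',Y')-F_\eta(X,Y)$ therefore equals
\begin{equation*}
\sum_a\chi(\lambda_a)\tr G_a+\sum_b\chi(\lambda'_b)\tr G'_b+\sum_{a,b}\chi(\lambda_a\lambda'_b)w_{ab}\geq0.
\end{equation*}

Finally, on scalar $X,Y$ the function $F_\eta$ is that of a single circular element of variance $\tr\eta(\I)$. By what was just proved, its minimum there is $\CMP(\tr\eta(\I))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:Window}]
The lower bound comes from the block Gaussian channels as $N\to\infty$. For the upper bound, let $H\in\fS_{d,N}(\tau)$, $Z=H/\sqrt{dN}$ and $\tr\Phi=P$. Put $S=Z(\Phi^{1/2}\otimes\I_N)$ and $\bS=d^{-1/2}\bH_\tau\Phi^{1/2}$. Take the minimizer $(X,Y)$ of Lemma~\ref{Lem:Var} for $\bS$, and identify $X,Y$ with $X\otimes\I_N,Y\otimes\I_N$. The matrix
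\begin{equation*}
\begin{pmatrix}X&X^{1/2}SY^{1/2}\\-Y^{1/2}S^*X^{1/2}&Y\end{pmatrix}
\end{equation*}
has determinant $\det X\det Y\det(\I+SS^*)$. Apply $\log s\leq(s^2-1)/2$ to its $2dN$ singular values. Since \eqref{eq:Corr} gives $\psi(XSYS^*)=\tr(X\eta(Y))$, we obtain
\begin{align*}
J(Z,\Phi)&\leq\tr\Big(\frac{X^2+Y^2}2-\I-\log X-\log Y+X\eta(Y)\Big)\\
&=F_\eta(X,Y)+\tfrac12\tr\big((\I-X)^2+(\I-Y)^2\big)\\
&\leq C(\bH_\tau)+1.
\end{align*}
Now use \eqref{eq:Block}.

If $\tau$ is balanced, then $\psi(SS^*)=\tr\eta(\I)=P$. Jensen's inequality gives $J(Z,\Phi)\leq\log(1+P)$, and Lemma~\ref{Lem:Var} gives $C(\bH_\tau)\leq\CMP(P)$. For $\Phi=P\I$ we have $\eta(\I)=\eta^*(\I)=P\I$. Every non-crossing pairing then contributes $P^k$ to $\bphi((\bS\bS^*)^k)$, so $\bS\bS^*/P$ has the Marchenko--Pastur law and equality holds.
\end{IEEEproof}

\subsection{The capacity inequality}

Let $x$ be a normalized family with $K$-truncation $(a_j)$ and influence $\iota$. Put
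\begin{equation*}
\widetilde Z=\sum_jU_j\otimes a_j,\quad W=\widetilde Z^*\widetilde Z,\quad T_k=(\mathrm{id}\otimes\psi)(W^k).
\end{equation*}
Thus $T_k$ is a deterministic Hermitian $D\times D$ matrix. For each realization of $(a_j)$ let $\bS=\sum_ja_j\otimes c_j$, where the $c_j$ are free circular elements of variance one. Let $\nu$ be the expectation of the spectral distribution of $\bS^*\bS$.

\begin{lemma}
\label{Lem:Mom}
The measure $\nu$ is supported on $[0,4K]$. If the $U_j$ are $4k$-free, then
\begin{gather}
\Big|\psi(W^k)-\int w^k\,\mathrm d\nu(w)\Big|\leq c\,\iota,\label{eq:MomA}\\
\|T_k-(\tr T_k)\I\|_2^2\leq c\,\iota^{1/4},\label{eq:MomB}
\end{gather}
where $c$ depends only on $k$ and $K$.
\end{lemma}

\begin{IEEEproof}
Consider more generally $m$ families $(\xi^i_j)_j$ of random matrices, $1\leq i\leq m$ with $m$ even, such that
\begin{equation*}
\sum_j\xi_j^i\xi_j^{i*}\leq K,\quad\sum_j\xi_j^{i*}\xi_j^i\leq K,\quad\sum_j\|\xi_j^i\|_4^4\leq\iota.
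\end{equation*}
For a non-crossing partition $\rho$ of $\{1,\dots,m\}$ with blocks of even size, let $b_\rho$ be the sum of $\xi^1_{j_1}\cdots\xi^m_{j_m}$ over all indices that are constant on each block. If $\{i_1<\dots<i_l\}$ is the block containing $1$, then
\begin{equation}
\label{eq:Gaps}
b_\rho=\sum_j\xi_j^{i_1}b_1\xi_j^{i_2}b_2\cdots\xi_j^{i_l}b_l,
\end{equation}
where $b_1,\dots,b_l$ are the sums of the same kind for the gaps, and an empty gap gives $\I$. Factoring into a row, a diagonal and a column shows that $\|\sum_j\xi^i_jz_j\xi^{i'}_j\|\leq K\max_j\|z_j\|$. Since $\|\xi_j^i\|\leq\sqrt K$, induction gives
\begin{equation}
\label{eq:NormB}
\|b_\rho\|\leq K^{m/2}.
\end{equation}
Suppose that $\rho$ has a block of size at least four. By traciality we may assume that it contains $1$. Apply H\"older's inequality in \eqref{eq:Gaps}, with the norm $\|\cdot\|_4$ on four of the factors $\xi_j$, and then H\"older's inequality to the sum over $j$. This gives
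\begin{equation}
\label{eq:Big}
|\psi(b_\rho)|\leq K^{m/2-2}\iota.
\end{equation}

Take $m=2k$, with $\xi_j^i$ equal to $a_j^*$ for odd $i$ and to $a_j$ for even $i$. The $k$th moment of $\nu$ is the sum of $\psi(b_\rho)$ over non-crossing pairings. By \eqref{eq:NormB} it is at most $(4K)^k$, which proves the claim on the support. By \eqref{eq:Haar}, $\psi(W^k)=\sum_\rho\kappa_\rho\psi(b_\rho)$, and $\kappa_\rho=1$ for pairings. So \eqref{eq:Big} proves \eqref{eq:MomA}.

For \eqref{eq:MomB} we need the inequality
\begin{equation}
\label{eq:Bessel}
\sum_j|\psi(a_jz)|^2\leq\iota^{1/4}\|z\|_2^2,
\end{equation}
valid for every square integrable $z$, and hence also with $a_j^*$ in place of $a_j$. On the one hand, $|\psi(a_jz)|\leq\|a_j\|_4\|z\|_2\leq\iota^{1/4}\|z\|_2$. On the other hand, $\psi(a_jz)=\psi(x_jfze)$. As $x$ is normalized, the inequalities of Cauchy--Schwarz and Bessel give $\sum_j|\psi(a_jz)|\leq\|z\|_2$. Multiplying the two bounds gives \eqref{eq:Bessel}.

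Let $(a'_j)$ be an independent copy of $(a_j)$. Define $W_1$ and $W_2$ like $W$, with coefficients $a_j\otimes\I_N$ and $\I_N\otimes a'_j$. Then $\tr(T_k^2)=\psi(W_1^kW_2^k)$, which we expand by \eqref{eq:Haar} with $m=4k$. The partitions with no block meeting both halves add up to $(\tr T_k)^2$. Among the others, those that are not pairings satisfy \eqref{eq:Big}.

There remain the pairings with $r\geq1$ pairs joining the halves. For these,
\begin{equation*}
\psi(b_\rho)=\sum_{j_1,\dots,j_r}\Theta_1(j_1,\dots,j_r)\,\Theta_2(j_r,\dots,j_1).
\end{equation*}
Here each $\Theta$ has the form $\Theta(j_1,\dots,j_r)=\psi(\xi_{j_1}b_1\cdots\xi_{j_r}b_r)$, each $\xi$ is $a$ or $a^*$, and the $b_i$ do not depend on the indices. By \eqref{eq:NormB}, $\prod_i\|b_i\|\leq K^{k-r/2}$. Sum over $j_1$ with \eqref{eq:Bessel}, and over the other indices with $\sum_j\|\xi_jz\|_2^2\leq K\|z\|_2^2$. This gives $\sum|\Theta|^2\leq\iota^{1/4}K^{2k-1}$, and by Cauchy--Schwarz the same bound holds for $|\psi(b_\rho)|$. Since $\iota\leq K$, \eqref{eq:MomB} follows.
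\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Prop:Infl}]
We use a rank inequality. If $\psi(BB^*)\leq m$ and the expected normalized rank of $B-B'$ is at most $\alpha$, then
\begin{multline}
\label{eq:Rank}
\psi(\log(\I+BB^*))\\
\leq\psi(\log(\I+B'B'^*))+\alpha\log(1+m/\alpha).
\end{multline}
Indeed, if $B-B'$ has rank $r$, the decreasingly ordered singular values satisfy $s_{i+r}(B)\leq s_i(B')$. The $r$ largest ones are handled by Jensen's inequality. One can then take expectations, because $\alpha\log(1+m/\alpha)$ is jointly concave and increasing in both variables.

\emph{Truncation.} Choose $R\geq1$ with $\log(1+R)\leq\delta R$, and then $K$ with $(2/K)\log(1+KR/2)\leq\delta/2$. Obtain $\Phi'$ from $\Phi$ by setting the eigenvalues above $R$ to zero, and let $s=\tr\Phi'\leq\min(R,\tr\Phi)$. The normalized rank of $\Phi-\Phi'$ is at most $\tr\Phi/R$. By \eqref{eq:Trunc}, the expected normalized rank of $Z-\widetilde Z$ is at most $2/K$. Orthogonality gives $\psi(Z(\Phi\otimes\I)Z^*)=\tr\Phi$, and the same holds for $\Phi'$. Two uses of \eqref{eq:Rank} yield
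\begin{equation}
\label{eq:Step1}
J(Z,\Phi)\leq J(\widetilde Z,\Phi')+\delta\tr\Phi+\delta/2.
\end{equation}

\emph{Linearization.} Let $g_s(w)=\log(1+sw)$, $h_s(w)=w/(1+sw)$ and $\Delta=\Phi'-s\I$. Then $\tr\Delta=0$ and $\|\Delta\|\leq R$. By concavity of $\log\det$,
\begin{equation}
\label{eq:Step2}
J(\widetilde Z,\Phi')\leq\psi(g_s(W))+\psi\big(h_s(W)(\Delta\otimes\I)\big).
\end{equation}

\emph{Approximation.} Put $\theta=\delta/(2R+4)$. Choose real polynomials $p_s(w),q_s(w)$ in $(s,w)$ that are within $\theta/2$ of $g_s(w),h_s(w)$ on $[0,R]\times[0,8K]$. For $s\in[0,R]$ and $w\geq8K$, both squared errors are at most $B_0(w/8K)^{k_0}$, for some $B_0$ and $k_0$. For a large $k_1\geq k_0$, the polynomial
\begin{equation*}
r(w)=\theta^2/4+B_0(w/8K)^{k_1}
\end{equation*}
thus dominates both squared errors for all $w\geq0$ and is at most $\theta^2$ on $[0,4K]$. Let $L$ be four times the largest degree of $p,q,r$.

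From now on, implied constants depend only on $\delta$, and we use $\iota\leq K$ to compare powers of $\iota$. By \eqref{eq:MomA}, $\psi(r(W))\leq\theta^2+O(\iota)$. So $g_s(W)-p_s(W)$ and $h_s(W)-q_s(W)$ have norm $\|\cdot\|_2$ at most $\theta+O(\iota^{1/2})$. Using \eqref{eq:MomA} for $p_s$,
\begin{equation*}
\psi(g_s(W))\leq\int g_s\,\mathrm d\nu+2\theta+O(\iota^{1/2}).
\end{equation*}
By Lemma~\ref{Lem:Var}, and since $\CMP$ is concave and increasing,
\begin{equation*}
\int g_s\,\mathrm d\nu\leq\E\,\CMP\Big(s\tr\sum_ja_ja_j^*\Big)\leq\CMP(\tr\Phi).
\end{equation*}
Next, $\psi(W^k(\Delta\otimes\I))=\tr((T_k-(\tr T_k)\I)\Delta)$, which is $O(\iota^{1/8})$ for $k\leq\deg q$ by \eqref{eq:MomB}. Hence the last term of \eqref{eq:Step2} is at most $R\theta+O(\iota^{1/8})$. Since $(R+2)\theta=\delta/2$, inserting these bounds in \eqref{eq:Step1} finishes the proof.
\end{IEEEproof}

\subsection{Label cover}

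An \emph{instance} $\cG$ consists of the following data:
\begin{itemize}
\item a finite bipartite graph without isolated vertices, with positive rational probabilities on its edges $(u,v)$;
\item finite label sets $\Sigma_u$ and $\Sigma_v$, possibly empty;
\item a map $\pi_{uv}:\Sigma_u\to\Sigma_v$ for each edge.
\end{itemize}
The letter $u$ always denotes a left vertex. Let
\begin{equation*}
\omega_N(\cG)=\max\ \E_{(u,v)}\sum_{j\in\Sigma_u}\tr\big(A^u_jB^v_{\pi_{uv}(j)}\big),
\end{equation*}
where the maximum is over positive semidefinite $N\times N$ matrices with $\sum_jA_j^u\leq\I$ and $\sum_mB_m^v\leq\I$.

We call $\cG$ \emph{$\zeta$-smooth} if $u$ is uniformly distributed and there is $t\geq1$ with two properties. First, every fibre of every $\pi_{uv}$ has at most $t$ elements. Second, for each $u$ and all $j\neq k$ in $\Sigma_u$, the conditional probability of $\pi_{uv}(j)=\pi_{uv}(k)$ is at most $\zeta/t$.

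A \emph{vector labeling} is a family $(x_j^u)$ in a complex Hilbert space such that:
\begin{itemize}
\item[a)] for each $u$, the vectors $x_j^u$, $j\in\Sigma_u$, are orthogonal and their squared norms add up to one;
\item[b)] the vector $y_m^v=\sum_{j\in\pi_{uv}^{-1}(m)}x_j^u$ is the same for all neighbors $u$ of $v$.
\end{itemize}
A \emph{perfect labeling} is a family of projections $x_j^u$ in some $\M_N(\C)$ that satisfies b) and $\sum_jx_j^u=\I$. It is a vector labeling for the inner product $\tr(ab^*)$.

The next lemma is a weak form of the result of \cite{CMPS25}. We include the short derivation of the form that we need.

\begin{lemma}
\label{Lem:LC}
For each rational $\zeta\in(0,1)$ there is an algorithm that maps a Turing machine to a $\zeta$-smooth instance $\cG$ as follows. If the machine halts, $\cG$ has a perfect labeling. Otherwise $\omega_N(\cG)\leq\zeta$ for all $N$.
\end{lemma}

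\begin{IEEEproof}
Start with the game of Theorem~\ref{Thm:MIP} and pass to the projection game of Theorem~\ref{Thm:DSV}. View it as an instance: left vertices are pairs of questions, their labels are the accepted pairs of answers, and right vertices are single questions. In the halting case the products $A_a^xB_b^y$ form a perfect labeling. Otherwise the entangled value is at most $\sqrt3/2$, and a number of parallel repetitions depending only on $\zeta$ brings it below $\zeta$. Tensor products give a perfect labeling of the repeated instance in the halting case. Each $\omega_N$ is at most the entangled value, since $\tr(AB)$ is the expectation of $A\otimes B^T$ in the maximally entangled state.

Let $t\geq1$ bound the sizes of the label sets of this instance, and choose an integer $s\geq t/\zeta$. Form a new instance whose left vertex is a tuple $(u_1,\dots,u_s)$ of independent left vertices. To obtain the right vertex, choose $i$ uniformly, record it, and replace $u_i$ by a neighbor $v$ drawn from the conditional law. Labels are tuples, and the map applies $\pi_{u_iv}$ in coordinate $i$ only. Fibres have at most $t$ elements. Two distinct labels can have the same image only if they differ in coordinate $i$ alone, which has probability at most $1/s$.

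Tensor products again preserve perfect labelings. The value $\omega_N$ does not increase: fix $i$ and the vertices in the other coordinates, and sum each player's matrices over the labels in those coordinates. This gives a strategy for the old instance and adds only nonnegative terms to the value.

Finally, split the left vertices into copies of equal probability. This preserves perfect labelings and the bounds on fibres and collisions. Averaging the matrices over the copies shows that it does not increase $\omega_N$.
\end{IEEEproof}

\begin{lemma}
\label{Lem:Dec}
Let $\cG$ be $\zeta$-smooth with $\omega_N(\cG)\leq\zeta$, where $0<\zeta<1$. For $K\geq1$, every vector labeling by random $N\times N$ matrices satisfies
\begin{equation*}
\E_u\,\iota_K(x^u)\leq4K^{3/2}\zeta^{1/4}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Fix an edge $(u,v)$ and write $\pi=\pi_{uv}$. The families $x^u$ and $y^v$ are normalized. Let $a_j=ex_j^uf$ be the $K$-truncation of the first. Let $b_m=e'y_m^vf'$ be the $K'$-truncation of the second, where $K'=\zeta^{-1/2}$. Note that $(a_j)$ depends only on $u$, and $(b_m)$ only on $v$. Put
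\begin{equation*}
V_m=\sum_{j\in\pi^{-1}(m)}a_j^*a_ja_j^*.
\end{equation*}
Since $V_m=fV_me$, we have $\psi(V_mx_k^u)=\psi(V_ma_k)$. Expanding $y_m^v$ therefore gives $\iota_K(x^u)=S_1+S_2-S_3$, where
\begin{gather*}
S_1=\sum_m\psi(V_mb_m),\qquad S_2=\sum_m\psi\big(V_m(y_m^v-b_m)\big),\\
S_3=\sum_{j\neq k,\ \pi(j)=\pi(k)}\psi(a_j^*a_j\,a_j^*a_k).
\end{gather*}

By Cauchy--Schwarz and $\sum_j\|a_j^*a_j\|_2^2\leq K$,
\begin{equation*}
|S_1|^2\leq K\sum_j\psi\big(a_ja_j^*\,b_{\pi(j)}b_{\pi(j)}^*\big).
\end{equation*}
For each realization, $a_ja_j^*/K$ and $b_mb_m^*/K'$ are admissible in the definition of $\omega_N$. Hence $\E_{(u,v)}|S_1|^2\leq K^2K'\zeta$, and $\E_{(u,v)}|S_1|\leq K\zeta^{1/4}$.

Writing $V_m$ as the row $(a_j^*)_j$ times the column $(a_ja_j^*)_j$ gives $V_m^*V_m\leq K\sum_{j\in\pi^{-1}(m)}(a_ja_j^*)^2$. Thus $\sum_mV_m^*V_m\leq K^3$, and symmetrically $\sum_mV_mV_m^*\leq K^3$. These bounds do not involve $t$. Now
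\begin{equation*}
y_m^v-b_m=(\I-e')y_m^v+e'y_m^v(\I-f').
\end{equation*}
By \eqref{eq:Trunc}, both $\sum_m\|V_m(\I-e')\|_2^2$ and $\sum_m\|(\I-f')V_m\|_2^2$ are at most $K^3/K'$. Cauchy--Schwarz gives $|S_2|\leq2K^{3/2}\zeta^{1/4}$.

Finally, the bound on the fibres gives
\begin{equation*}
|S_3|^2\leq tK\sum_{j\neq k,\ \pi(j)=\pi(k)}\|a_j^*a_k\|_2^2.
\end{equation*}
The sum over all pairs $j,k$ equals $\psi((\sum_ja_ja_j^*)^2)\leq K$. By smoothness, $\E_{(u,v)}|S_3|^2\leq K^2\zeta$. Adding the three estimates proves the lemma.
\end{IEEEproof}

\subsection{From label cover to correlations}

\begin{lemma}
\label{Lem:Red}
For every $\epsilon>0$ there are a rational $\zeta\in(0,1)$ and an algorithm that maps a $\zeta$-smooth instance $\cG$ to an integer $d$ and a finite, possibly empty, list $\Lambda$ of rational balanced $d^2\times d^2$ covariance mappings, such that:
\begin{itemize}
\item[i)] if $\cG$ has a perfect labeling, then some $\tau\in\Lambda$ is lossless;
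\item[ii)] for each $N$ with $\omega_N(\cG)\leq\zeta$, every $\tau\in\Lambda$ satisfies $C_N^\star(\tau,P)\leq\CMP(P)+\epsilon$ for all $P>0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Choose $P_0$ with $\CMP(P_0)\leq\log P_0-1+\epsilon/2$. Choose a rational $\delta\in(0,1)$ with $3\delta(1+P_0)\leq\epsilon/2$, and take $K,L,A$ from Proposition~\ref{Prop:Infl}. Choose $\zeta$ so that $A(4K^{3/2}\zeta^{1/4})^{1/8}\leq\delta$. These constants depend only on $\epsilon$.

\emph{Construction.} Identify each $\Sigma_u$ with a subset of $\{1,\dots,n\}$, $n\geq1$, and find $L$-free matrices $U_1,\dots,U_n$ of some size $D\geq2$. Let $d$ be $D$ times the number of left vertices. The matrices $\Gamma_{u,j}=E_{u,u}\otimes U_j\in\M_d(\C)$ are pairwise orthogonal for the trace. To a vector labeling $x$ associate the matrix of vectors and the covariance mapping
\begin{equation*}
\Xi=\sum_{u,j}\Gamma_{u,j}\otimes x_j^u,\qquad\tau_x(i,k;j,l)=d\,\langle\Xi_{i,k},\Xi_{j,l}\rangle.
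\end{equation*}
By a) and the unitarity of the $U_j$, $\tau_x$ is balanced.

The Hermitian solutions of \eqref{eq:Bal} form an affine space defined over the rationals, and balanced covariance mappings have norm at most $d^2$. Compute a finite set of rational points of this space that comes within $\delta^2d^{-2}$ of every balanced covariance mapping. Let $\Lambda$ consist of those points that can be written as
\begin{equation}
\label{eq:List}
\tau=(1-\delta^2)\tau_x+\delta^2\sigma,\qquad\|\sigma-\tau_0\|\leq d^{-2},
\end{equation}
for some vector labeling $x$. Here $\tau_0$ is the $d^2\times d^2$ identity matrix. The vectors may be taken in a space of dimension $\sum_u|\Sigma_u|$, so this condition is decidable by Tarski's theorem \cite{Ta51}. In \eqref{eq:List}, $\sigma$ is positive definite and balanced, and hence so is $\tau$. Approximating $(1-\delta^2)\tau_x+\delta^2\tau_0$ shows that every vector labeling $x$ occurs in \eqref{eq:List} for some $\tau\in\Lambda$.

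\emph{Proof of i).} Let $x$ be a perfect labeling in $\M_N(\C)$. Then $\Xi$ is a unitary matrix. Take $\tau\in\Lambda$ and $\sigma$ as in \eqref{eq:List} for this $x$. The matrix $\tau_0+(d^2-1)(\sigma-\tau_0)$ is a balanced covariance mapping. By Theorem~\ref{Thm:Wat}, there is a random $d\times d$ unitary $V$ with $\sigma(i,k;j,l)=d\,\E(V_{i,k}\overline{V_{j,l}})$. Let $Z$ be $\Xi$ with probability $1-\delta^2$ and $V\otimes\I_N$ with probability $\delta^2$. Then \eqref{eq:UnitCorr} holds, so $\tau$ is lossless.

\emph{Proof of ii).} Let $\tau$ be as in \eqref{eq:List} and $H\in\fS_{d,N}(\tau)$. Write $\tau_1=(1-\delta^2)\tau_x$ and $\tau_2=\delta^2\sigma$. At each position $(r,p)$, the vector $h=(H^{(i,k)}_{r,p})_{i,k}$ has $\E hh^*=\tau$. Split it as
\begin{equation*}
h=(\tau_1\tau^{-1}h+g)+(\tau_2\tau^{-1}h-g).
\end{equation*}
Here the vectors $g$ are centered Gaussian, independent of $H$ and of each other, with covariance
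\begin{equation*}
\tau_1-\tau_1\tau^{-1}\tau_1=\tau_2-\tau_2\tau^{-1}\tau_2\geq0.
\end{equation*}
The two summands have second moments $\tau_1$ and $\tau_2$. Hence
\begin{equation*}
Z:=H/\sqrt{dN}=\sqrt{1-\delta^2}\,Z'+\delta Z'',
\end{equation*}
where $\sqrt{dN}Z'$ and $\sqrt{dN}Z''$ have correlations $\tau_x$ and $\sigma$. Let $\Phi\geq0$ with $\tr\Phi=P$, and identify $\Phi$ with $\Phi\otimes\I_N$. Convexity of $B\mapsto B\Phi B^*$, with weights $1-\delta$ and $\delta$, gives
\begin{equation*}
Z\Phi Z^*\leq Z'\Phi Z'^*+\delta\big(Z'\Phi Z'^*+Z''\Phi Z''^*\big).
\end{equation*}
For $B,B'\geq0$ one has $\tr\log(\I+B+B')\leq\tr\log(\I+B)+\tr B'$. Since $\tau_x$ and $\sigma$ are balanced, we get
\begin{equation}
\label{eq:Noise}
J(Z,\Phi)\leq J(Z',\Phi)+2\delta P.
\end{equation}

The blocks of $Z'$ have the same inner products as the entries of $\Xi$. So $\Xi_{i,k}\mapsto Z'^{(i,k)}$ extends to a linear isometry on the span of these entries. This span contains every $x_j^u$, because the $\Gamma_{u,j}$ are linearly independent. The images $z_j^u$ form a vector labeling by random matrices, and $Z'$ is block diagonal with diagonal blocks $Z_u=\sum_jU_j\otimes z_j^u$.

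Let $\Phi_u$ be the $D\times D$ diagonal blocks of $\Phi$, so that $\E_u\tr\Phi_u=P$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Together with Proposition~\ref{Prop:Infl}, Jensen's inequality and Lemma~\ref{Lem:Dec}, this gives
\begin{align*}
J(Z',\Phi)&\leq\E_uJ(Z_u,\Phi_u)\\
&\leq\CMP(P)+\delta(1+P)+A\big(\E_u\iota_K(z^u)\big)^{1/8}\\
&\leq\CMP(P)+\delta(2+P).
\end{align*}
By \eqref{eq:Noise}, $J(Z,\Phi)\leq\CMP(P)+\epsilon/2$ whenever $P\leq P_0$. For $P>P_0$,
\begin{align*}
J(Z,\Phi)&\leq J\big(Z,(P_0/P)\Phi\big)+\log(P/P_0)\\
&\leq\log P-1+\epsilon\leq\CMP(P)+\epsilon.
\end{align*}
Equation \eqref{eq:Block} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:Undec}]
Suppose that such an algorithm exists. Given a Turing machine, compute $\Lambda$ by Lemmas~\ref{Lem:LC} and~\ref{Lem:Red}, and run the algorithm on every member. If the machine does not halt, all members are $\epsilon$-limited, so all runs terminate. If it halts, some member is lossless, so some run does not terminate. The non-halting machines would thus be recursively enumerable, which is false.
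\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{Cor:Interval}]
Choose $\epsilon>0$ and a rational $r$ with $\CMP(P)+\epsilon+\ell<r<\log(1+P)$. Computing the interval, and halting exactly when its right endpoint is below $r$, would contradict Theorem~\ref{Thm:Undec}. The last claim holds because $\log(1+P)-\CMP(P)\to1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:Size}]
Given a machine, compute $\cG$, $d$ and $\Lambda$ as above. By Tarski's theorem it is decidable whether $\omega_N(\cG)\leq\zeta$ for all $N\leq f(d)$. This property holds for every non-halting machine. Since halting is undecidable, it also holds for some halting machine. By Lemma~\ref{Lem:Red}, the list of that machine contains a lossless $\tau$ with the required bound.
\end{IEEEproof}

\section{Free probability and nonlocal games}
\label{App:Tools}

The following facts from free probability are standard \cite{NS06,Sp98}. Let $\bA$ have circular entries and covariance map $\eta$. Let $w$ be a product whose factors are $\bA$, $\bA^*$, or matrices over an algebra free from the entries of $\bA$. Then
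\begin{equation}
\label{eq:SD}
\cE(\bA w)=\sum_{w=w_1\bA^*w_2}\eta(\cE(w_1))\,\cE(w_2).
\end{equation}
The same holds with $\bA$ and $\bA^*$ exchanged and $\eta^*$ in place of $\eta$. The rule extends to expressions containing $(1+s\bZ\bZ^*)^{-1}$ or $(1+s\bZ^*\bZ)^{-1}$, by power series for small $s$ and analytic continuation to all $s>0$. In particular, the matrices in the proof of Lemma~\ref{Lem:Var} satisfy the equations of \cite{ROBS08,HRS07},
\begin{equation}
\label{eq:Dyson}
X_t^{-1}=\I+t\eta(Y_t),\qquad Y_t^{-1}=\I+t\eta^*(X_t).
\end{equation}

Words of length at most $L$ in $L$-free matrices have the same normalized traces as in free Haar unitaries. For even $m\leq L$, the free cumulants of a Haar unitary \cite[Lecture 15]{NS06} therefore give
\begin{equation}
\label{eq:Haar}
\tr\big(U_{j_1}^*U_{j_2}\cdots U_{j_{m-1}}^*U_{j_m}\big)=\sum_\rho\kappa_\rho.
\end{equation}
The sum is over the non-crossing partitions with blocks of even size on which the indices are constant. A block of size $2l$ contributes the factor $(-1)^{l-1}\frac1l\binom{2l-2}{l-1}$ to $\kappa_\rho$.

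In a \emph{game}, two players receive questions $(x,y)$ drawn from a rational distribution on the product of two disjoint finite sets. They give answers $(a,b)$ from finite sets, which are accepted or rejected according to a table. The \emph{entangled value} is the supremum of the acceptance probability when the players answer by local measurements of a shared finite-dimensional quantum state. In a \emph{projection game}, the questions and the first player's answer leave at most one accepted answer for the second player.

\begin{theorem}[Ji et al.\ \cite{JNVWY}; see also \cite{TV25} for this form]
\label{Thm:MIP}
There is an algorithm that maps a Turing machine to a game with the following properties. If the machine does not halt on the empty input, the entangled value is at most $1/2$. If it halts, there are projections $A_a^x,B_b^y$ in some $\M_N(\C)$, with $\sum_aA_a^x=\sum_bB_b^y=\I$, such that for every pair $(x,y)$ of positive probability $A_a^x$ and $B_b^y$ commute, and their product is zero when $(a,b)$ is rejected.
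\end{theorem}

\begin{theorem}[Dinur et al.\ \cite{DSV15}]
\label{Thm:DSV}
Given a game of entangled value $\omega$, consider the projection game in which the first player receives $(x,y)$ and must give an accepted pair, while the second receives $x$ or $y$ with equal probability and must agree with the first. Its entangled value is at most $\sqrt{(1+\omega)/2}$. Moreover, there are absolute constants $c_1,c_2>0$ such that the $k$-fold parallel repetition of any projection game of entangled value $\omega'$ has entangled value at most $(1-c_1(1-\omega')^{c_2})^{k/2}$.
\end{theorem}

The last result is usually stated for doubly stochastic quantum channels. These are exactly the maps $B\mapsto(d^{-1}\sum_{k,l}\tau(i,k;j,l)B_{k,l})_{i,j}$ with $\tau$ balanced.

\begin{theorem}[Watrous \cite{Wa09}]
\label{Thm:Wat}
Let $d\geq2$, let $\tau$ be a balanced covariance mapping, and put $\sigma=\tau_0+(\tau-\tau_0)/(d^2-1)$. There is a random $d\times d$ unitary matrix $V$ with $\sigma(i,k;j,l)=d\,\E(V_{i,k}\overline{V_{j,l}})$.
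\end{theorem}

\end{document}
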